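# Transfinite Edge Paths in Linear Semiinfinite Inequality Systems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A p-system is a consistent linear inequality system whose normalized cluster points are never active. We impose this condition only on the $(r+1)$st derived set, with $r$ finite. If the solution set has interior points in $\mathbb R^n$, any two basic points are then joined by an edge path whose extreme points form a set of Cantor–Bendixson rank at most $(n-1)r$. For $n\ge3$ this bound is attained, even by bounded minimal systems with the Weyl property. For regular programs over such systems (compact nondegenerate programs on which the simplex method can be continued through limit steps), the best pivot rule takes fewer than $\omega^{(n-1)r+1}$ pivots. For $n\ge3$, no smaller ordinal has this property.

## 1. INTRODUCTION

Marchi, Puente, and Vera de Serio [7] introduced the p-systems with a view to extending the simplex method to linear semiinfinite systems. They proved that a p-system has the Weyl property, that it contains an equivalent minimal subsystem, and that its solution set is a polytope when it is bounded. They also exhibited a minimal system with the Weyl property which is not a p-system, and asked about weaker conditions [7, Example 4.9 and Remark 4.10].

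Anderson, Goberna, and López enlarged the class to the locally polyhedral systems [1] and studied simplex trajectories on quasipolyhedral sets [2]. In that setting a bounded solution set is still a polytope. The recent geometric simplex method of Smith and Ryan [9] assumes that the inactive slacks at the extreme points are bounded away from zero. At the opposite end, Larman and Rogers [6] constructed paths in the one-skeleton of an arbitrary convex body, where the extreme points on a path may fill a continuum.

We consider a direct weakening of the condition in [7] which goes beyond polytopes. In a *$p_r$-system*, only the cluster points of order $r+1$ are required to be inactive. We determine how much of the finiteness of edge paths survives. For finite $r$, $n\ge3$, and full-dimensional solution sets, the answer is exact: $(n-1)r$ nested levels of accumulation suffice to join two basic points (Theorem 3.2), and that many may be unavoidable (Theorem 4.6). They may be unavoidable even when both conclusions of [7], minimality and the Weyl property, are assumed (Theorem 5.1).

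This yields the exact ordinal bound for the simplex method on the regular programs of Definition 3.3. For instance, a system made of finitely many convergent sequences can force $\omega^{n-1}$ pivots under every pivot rule. By contrast, the diameter of a polytope of fixed dimension is at most linear in the number of facets [5]. When $r$ ranges over all countable ordinals, no countable bound holds, even for minimal nondegenerate Farkas–Minkowski systems in $\mathbb R^3$. The cases in which our bounds do not meet are listed in Remark 5.3.

The upper bound uses the parametric objective of Gass and Saaty [3]. The lower bound iterates the phenomenon in [7, Example 4.9], a sequence of facets accumulating at a basic point. The main task is to let the nested sequences share their limits, so that the rank of the paths grows $n-1$ times as fast as that of the system.

Section 2 fixes the notation, and Section 3 proves the upper bounds. Section 4 contains the construction. In Section 5 the extremal systems are made minimal.

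## 2. PRELIMINARIES AND NOTATION

Let $n\ge2$. An inequality $a\cdot x\ge b$ is identified with the affine function $g(x)=a\cdot x-b$, with gradient $\nabla g=a$. Systems are reduced as in [7], so a system $\sigma$ is a subset of the unit sphere of $\mathbb R^{n+1}$. Its solution set is $F=F(\sigma)$.

A member $g$ is *active* at $x\in F$ if $g(x)=0$. The point $x$ is *basic* if the active gradients span $\mathbb R^n$. It is *nondegenerate* if, in addition, exactly $n$ members are active. The system has the *Weyl property* if all extreme points of $F$ are basic. It is *minimal* if no member is a consequence of the others. It is *Farkas–Minkowski* (FM) if every affine function nonnegative on $F$ lies in the convex cone generated by $\sigma$ and the constant $1$. For a consistent system this means that the cone is closed [4].

The *skeleton* of $F$ is the union of the set $\operatorname{ext}F$ of extreme points and of all one-dimensional faces. A *facet* is a face of dimension $n-1$. An *edge path* is an arc $\Gamma$ contained in the skeleton, and we write $V(\Gamma)=\Gamma\cap\operatorname{ext}F$.

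For a metric space $X$, put $X^{(0)}=X$, let $X^{(\alpha+1)}$ be the set of nonisolated points of $X^{(\alpha)}$, and take intersections at limit ordinals. We say that $X$ has *rank at most* $\alpha$ if $X^{(\alpha+1)}=\emptyset$. The following facts are standard (see [8] for background).

**(R1)** The operation $X\mapsto X^{(\alpha)}$ is monotone and local, and it commutes with finite unions of closed sets.

**(R2)** If $X$ is compact and $\pi:X\to Y$ is continuous and onto, then $Y^{(\alpha)}\subset\pi(X^{(\alpha)})$. Equality holds if the fibers are finite.

**(R3)** For $\alpha\ge1$, the $\alpha$th derived set of an ordinal interval $[0,\nu]$ consists of its elements $\omega^\alpha\cdot\gamma$ with $\gamma\ge1$.

The natural (Hessenberg) sum of ordinals is strictly increasing in each argument. We denote the natural sum of $k$ copies of $r$ by $k\otimes r$. For finite $r$ it equals $kr$.

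**LEMMA 2.1.** *Assume $\operatorname{int}F\ne\emptyset$.*

(i) *The system $\operatorname{cl}\sigma$ is FM. So is $\sigma$, if its cluster points are nonnegative combinations of its members.*

(ii) *If $\sigma$ is FM, then $x\in F$ minimizes $c\cdot x$ over $F$ if, and only if, $c$ is a nonnegative combination of the gradients active at $x$.*

(iii) *If every member of $\sigma$ defines a facet and none is a cluster point, then $\sigma$ is minimal.*

*Proof.* The set $\operatorname{cl}\sigma\cup\{1\}$ is compact, and all its members are positive at an interior point of $F$. It therefore generates a closed cone, which gives (i).

For the nontrivial half of (ii), represent $y\mapsto c\cdot(y-x)$ in the cone and evaluate at $x$.

For (iii), let $z$ be a relative interior point of the facet of $g$. The only normalized valid inequality vanishing at $z$ is $g$. Hence the members of the compact set $\operatorname{cl}\sigma\setminus\{g\}$ are positive on a ball around $z$, and this ball contains points violating $g$. ∎

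## 3. $p_r$-SYSTEMS AND THEIR EDGE PATHS

**DEFINITION 3.1.** Let $r$ be a countable ordinal. A consistent system $\sigma$ is a *$p_r$-system* if every member of $(\operatorname{cl}\sigma)^{(r+1)}$ is positive on $F(\sigma)$.

The $p_0$-systems are the p-systems of [7].

**THEOREM 3.2.** *Let $\sigma$ be a $p_r$-system with $\operatorname{int}F\neq\emptyset$, and let $x_0\ne x_1$ be basic points. Let $c$ be interior to the cone generated by the gradients active at $x_1$. Then there is an edge path $\Gamma$ from $x_0$ to $x_1$, along which $c\cdot x$ strictly decreases, such that $V(\Gamma)$ is compact and has rank at most $(n-1)\otimes r$.*

*Proof.* The set $B=\operatorname{cl}\sigma\setminus(\operatorname{cl}\sigma)^{(r+1)}$ is a countable union of discrete sets, so it is countable. It contains every member of $\operatorname{cl}\sigma$ that is active somewhere on $F$.

Choose $c_0$ interior to the cone of the gradients active at $x_0$. Choose it outside every subspace spanned by $n-1$ gradients from $B$, and outside every subspace spanned by $c$ and $n-2$ such gradients. Put $c_\lambda=(1-\lambda)c_0+\lambda c$. Fix $\lambda_1\in(0,1)$ such that $c_{\lambda_1}$ is interior to the cone at $x_1$. For $0\le\lambda\le\lambda_1$, let $M(\lambda)$ be the set of minimizers of $c_\lambda$ over $F$. Then $M(0)=\{x_0\}$ and $M(\lambda_1)=\{x_1\}$.

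For some $\kappa>0$ and all $x\in F$,
$$c_0\cdot(x-x_0)\ge\kappa\|x-x_0\|,\qquad c\cdot(x-x_1)\ge\kappa\|x-x_1\|.$$
Thus the sets $M(\lambda)$ are nonempty and uniformly bounded. The set $\mathcal M=\{(\lambda,x):x\in M(\lambda)\}$ is compact, and it has connected fibers over an interval. Hence $\Gamma=\bigcup_\lambda M(\lambda)$ is compact and connected.

Let $x\in M(\lambda)$. By Lemma 2.1 and Carathéodory's theorem, $c_\lambda$ is a positive combination of linearly independent gradients of members of $B$ active at $x$. These members vanish on all of $M(\lambda)$. By the choice of $c_0$, there are $n-1$ or $n$ of them. So $M(\lambda)$ is an extreme point or an edge, and in the latter case the edge is not orthogonal to $c_0$.

We show that $c$ is injective on $\Gamma$. Suppose $x\in M(\lambda)$, $x'\in M(\lambda')$, and $c\cdot(x'-x)=0$. The inequalities
$$c_\lambda\cdot(x'-x)\ge0\ge c_{\lambda'}\cdot(x'-x)$$
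give $c_0\cdot(x'-x)=0$. Then $x'\in M(\lambda)$, and the preceding paragraph forces $x'=x$. Therefore $\Gamma$ is an edge path on which $c$ is strictly monotone. The relative interiors of the edges $M(\lambda)$ are open in $\Gamma$, so their complement $V(\Gamma)$ is compact.

To estimate its rank, consider the tuples $(g_1,\dots,g_{n-1},\lambda,x)$ with
$$(\lambda,x)\in\mathcal M,\qquad g_j\in\operatorname{cl}\sigma,\qquad g_j(x)=0,\qquad c_\lambda=\sum_j\mu_j\nabla g_j\ \text{ for some }\mu_j\ge0 .$$
For $\bar x\in\operatorname{int}F$ we have $\sum_j\mu_jg_j(\bar x)=c_\lambda\cdot(\bar x-x)$. This bounds the multipliers uniformly, so the tuples form a compact set. Let $Z\subset B^{n-1}$ be its projection on the first $n-1$ entries. A point of $Z$ determines $\lambda$, since two different values would put $c_0$ in the span of its gradients. The resulting map $\lambda:Z\to[0,\lambda_1]$ has a compact graph and is continuous.

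For $g\in B$, let $\rho(g)\le r$ be the largest $\alpha$ with $g\in(\operatorname{cl}\sigma)^{(\alpha)}$. All other points of $B$ near $g$ have a smaller value of $\rho$. Let $\psi(g_1,\dots,g_{n-1})$ be the natural sum of the $\rho(g_j)$. Then every point of $Z$ is a strict local maximum of $\psi$. By transfinite induction, $\psi\ge\alpha$ on $Z^{(\alpha)}$. Thus $Z$ has rank at most $(n-1)\otimes r$. By (R2), so has $\Lambda=\lambda(Z)\cup\{0\}$.

Finally, let $W=\mathcal M\cap(\Lambda\times V(\Gamma))$. This compact set projects onto $\Lambda$ with fibers of at most two points. It also projects onto $V(\Gamma)$. Indeed, given $x\in V(\Gamma)$, take the least $\lambda$ with $x\in M(\lambda)$. If $\lambda>0$, then $c_\lambda$ cannot be a positive combination of $n$ independent gradients active at $x$, because $x$ would then remain optimal for slightly smaller parameters. Hence $\lambda\in\Lambda$.

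Two applications of (R2) give the bound for $V(\Gamma)$. The subarc from $x_0$ to $x_1$ is the required path. ∎

At a nondegenerate point, the *basic directions* $e_1,\dots,e_n$ form the basis dual to the active gradients. In an infinite system a basic direction need not be feasible. The next definition rules out such obstacles to pivoting.

**DEFINITION 3.3.** The program $\min\{c\cdot x:x\in F(\sigma)\}$ is *regular* if:

1. $\sigma$ is FM, and $F$ is compact with nonempty interior;
2. $\operatorname{ext}F$ is compact, its points are nondegenerate, and $c$ is injective on it;
3. every basic direction $e$ has $c\cdot e\ne0$, and is feasible if $c\cdot e<0$.

A *pivot* chooses a basic direction with $c\cdot e<0$ and moves to the other end of the corresponding edge. If there is no such direction, the point is optimal. A *run of length $\nu$* is a sequence $(y_\beta)_{\beta\le\nu}$ of extreme points, obtained by pivots at successor stages and by limits at limit stages, with $y_\nu$ optimal.

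In a regular program every pivot rule produces a run. The limits exist because $c$ maps $\operatorname{ext}F$ homeomorphically onto a compact set of reals. The process stops at a countable stage because the values strictly decrease. The points and edges of a run of positive length form an edge path $\Gamma$, and $V(\Gamma)$ is homeomorphic to $[0,\nu]$.

**COROLLARY 3.4.** *In a regular program over a $p_r$-system, every extreme point starts a run of length less than $\omega^{((n-1)\otimes r)+1}$.*

*Proof.* At the optimal point $x_1$ all the numbers $c\cdot e_j$ are positive, so Theorem 3.2 applies to any other extreme point $x_0$. Let $x\in V(\Gamma)\setminus\{x_1\}$, and let $\lambda<\lambda_1$ be the largest parameter with $x\in M(\lambda)$. By Lemma 2.1(ii), some basic direction $e$ at $x$ satisfies $c_\lambda\cdot e=0$ and $c\cdot e<0$. The corresponding pivot traverses an edge in $M(\lambda)$, so it leads to the immediate successor of $x$ in $V(\Gamma)$.

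A compact set of reals in which each point but the last has an immediate successor is well ordered. Thus $V(\Gamma)$ is a run, and (R3) bounds its length. ∎

## 4. SYSTEMS WITH LONG EDGE PATHS

From now on $n\ge3$ and $d=n-1$. We fix a compact set $C$ of objective vectors, to be specified later. Some inequalities will be *marked*. The *frame* of a solution set is the union of its skeleton and its marked facets. We prove the lower bound for all arcs in the frame, since this is needed in Section 5.

Let $[u,v]$ be an edge of a simple $n$-polytope $P$, with $c\cdot u>c\cdot v$ for all $c\in C$. Let $g_1,\dots,g_d$ be the facet inequalities active along it. Let $p$ and $q$ be the remaining ones active at $u$ and at $v$, respectively. Put $s=g_1+\dots+g_d$, and take $\eta>0$ smaller than the value of $s$ at every other vertex. We call
$$R=P\cap\{s\le\eta\}$$
a *cell* with *axis* $[u,v]$ and *head* $v$.

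A cell is a simple polytope. Its facet system $\sigma_R$ consists of the *sides* $g_i$, the *entry* $p$, the *exit* $q$, and the inequality of the *lid* $\{s=\eta\}$. The other inequalities of $P$ are positive on $R$, and $R$ shrinks to its axis as $\eta\to0$. The entry and exit facets are disjoint. Together they contain all the vertices, and all the edges other than the axis and those in the lid. Since $n\ge3$, every facet meets the lid.

In $\sigma_R$, exactly the entry and the exit are marked. When forming a frame inside a cell, we omit the points of the lid that lie on no marked facet.

**DEFINITION 4.1.** A *filling* of $R$ is a countable system $\tau$, disjoint from $\sigma_R$ and with some members marked, such that $G=F(\sigma_R\cup\tau)$ satisfies the following.

**(F1)** For some $\eta'\in(0,\eta)$, all members of $\tau$ are positive on $R\cap\{s\ge\eta'\}$ and on the exit facet of $R$.

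**(F2)** Every member of $\tau$ defines a facet of $G$. The marked facets of $G$ are polytopes.

**(F3)** The set $\operatorname{ext}G$ is compact. Each of its points is nondegenerate and lies on a marked facet.

**(F4)** Every infeasible basic direction $e$ satisfies $c\cdot e>0$ for all $c\in C$.

The filling has *depth at least $\alpha$* if $v\in(\Gamma\cap\operatorname{ext}G)^{(\alpha)}$ for every arc $\Gamma$ in the frame that meets the exit facet without being contained in it.

The empty system is a filling of depth at least $0$.

Let $L$ be a convex body given by a system of facet inequalities, some of them marked. A cell $R$ of $P$ is a *cell in $L$* if $L$ and $P$ agree on a neighborhood of $R$, with the same active inequalities, and the markings of $L$ and $R$ agree.

**LEMMA 4.2.** *Let $R_j$ be cells in $L$, each with a neighborhood meeting no other, and let $\tau_j$ be fillings of them. Put $G_j=R_j\cap F(\tau_j)$ and $G=L\cap F(\bigcup_j\tau_j)$.*

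(i) *The members of $\tau_j$ are positive on $L\setminus R_j$. Near a point of $G_j$ off the lid, $G$ agrees with $G_j$. Near any other point of $G$ at which the cells do not accumulate, $G$ agrees with $L$. In both cases the active inequalities are the same.*

(ii) *All the inequalities of $L$ and of the $\tau_j$ define facets of $G$.*

(iii) *Let $\tau_j$ have depth at least $\beta$. Suppose an arc $\Gamma$ in the frame of $G$ starts in $R_j$ off the exit facet, avoids the entry facet of $R_j$, and ends outside $R_j$ or on its exit facet. Then the head of $R_j$ belongs to $(\Gamma\cap\operatorname{ext}G)^{(\beta)}$.*

*Proof.* For $h\in\tau_j$, the convex set $L\cap\{h\le0\}$ meets $R_j$ and misses its lid. The cell is closed, and the cell minus its lid is open in $L$. So this convex set lies in $R_j$. Together with (F1), this gives (i).

A facet of $L$ that meets no cell is contained in $G$. If it meets $R_j$, it contains a facet of $R_j$, whose part near the lid lies in $G$ by (F1). With (F2), this gives (ii).

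By (i), the part of the frame of $G$ inside $R_j$ lies in the frame of $G_j$. In particular it meets the lid only on the entry and exit facets. So the arc in (iii) reaches the exit facet before it can leave $R_j$. The definition of depth applies to this initial subarc. ∎

The next construction fills a cell with a sequence of smaller cells.

**CONSTRUCTION 4.3.** Let $R$ be a cell, let $f$ be a normalized nonnegative combination of its sides, and let $\varepsilon_k>0$ tend to $0$. Put
$$t=q/q(u),\qquad\theta_k=\tfrac32\,2^{-k}.$$
Let $u_k$ be the point of the axis where $t=2^{-k}$, so that $u_0=u$ and $u_k\to v$.

Start with $P_0=R$ and $h_0=p$. For $k\ge1$, let $h_k$ be the normalization of
$$f+\gamma_ks-\delta_k(t-2^{-k}),$$
and put $P_k=P_{k-1}\cap\{h_k\ge0\}$. We choose $\gamma_k>0$ small, and then $\delta_k>0$ much smaller.

The function $h_k$ is negative at $u_{k-1}$ and positive on the exit facet. Since $s>0$ on $R$ off the axis, we can make $h_k$ positive on $R\cap\{s\ge\eta/2\}$ and at all vertices of $P_{k-1}$ other than $u_{k-1}$. We also require $\|h_k-f\|<\varepsilon_k$.

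Thus $P_k$ is the simple polytope obtained by truncating the vertex $u_{k-1}$. Its new vertices are $u_k$ and points $w_{k,1},\dots,w_{k,d}$. The inequalities active at $w_{k,i}$ are $h_{k-1}$, $h_k$, and the $g_j$ with $j\ne i$. Since $w_{k,i}\to u_{k-1}$ as $\delta_k\to0$, we may also require
$$\|w_{k,i}-u_{k-1}\|<2^{-k},\qquad \theta_k<t(w_{k,i})<\theta_{k-1},\qquad c\cdot w_{k,i}>c\cdot u_k\quad(c\in C).\tag{1}$$

Let $L=\bigcap_kP_k$. The simplex $P_{k-1}\cap\{h_k\le0\}$ lies in $\{0<t<\theta_{k-1}\}$ and shrinks to $v$. So $L$ agrees with $P_k$ on $\{t>\theta_k\}$, and it agrees with some $P_k$ near every point other than $v$, always with the same active inequalities. The extreme points of $L$ are the $w_{k,i}$ and the vertices of $R$ other than $u$.

For $k\ge1$, the facet $\Phi_k=L\cap\{h_k=0\}$ is the simplex with vertices $u_k,w_{k,1},\dots,w_{k,d}$, truncated at $u_k$. It lies in $\{\theta_{k+1}<t<\theta_{k-1}\}$. Its edges that meet $\{t=\theta_k\}$ are the disjoint segments
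$$E_{k,i}=[w_{k,i},w_{k+1,i}]\subset[w_{k,i},u_k],\qquad i=1,\dots,d.$$
By (1), every $c\in C$ decreases along them.

Mark $h_k$ for even $k$. For odd $k\ge3$ and each $i$, take a cell $R_{k,i}$ of $P_{k+1}$ with axis $E_{k,i}$ and head $w_{k+1,i}$. Its entry is $h_{k-1}$, its exit is $h_{k+1}$, and **its sides are those of $R$ with $g_i$ replaced by $h_k$**. Take these *subcells* so thin that:

- they are pairwise disjoint and shrink to $v$;
- $R_{k,i}\subset\{s<\eta/2,\ \theta_{k+1}<t<\theta_{k-1}\}$;
- the entry facet of $R_{k,i}$ lies in $\{t>\theta_k\}$, and its exit facet lies in $\{t<\theta_k\}$.

They are cells in $L$, and Lemma 4.2 applies to them.

**CLAIM 4.4.** *Let $(\beta_k)$ be nondecreasing, and let $\tau_{k,i}$ be a filling of $R_{k,i}$ of depth at least $\beta_k$. Then*
$$\tau=\{h_k:k\ge1\}\cup\bigcup_{k,i}\tau_{k,i}$$
*is a filling of $R$ of depth at least $\sup_k(\beta_k+1)$.*

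*Proof.* By Lemma 4.2, (F1) holds with $\eta'=\eta/2$, and all members of $\tau$ define facets of $G=R\cap F(\tau)$. The exit facet and the marked facets coming from the $\tau_{k,i}$ are unchanged. Any other marked facet of $L$ is a polytope which misses $v$. It meets finitely many subcells, and only in their entry or exit facets. The corresponding facet of $G$ therefore has finitely many extreme points. This proves (F2).

The set $\operatorname{ext}G$ consists of the extreme points of $L$ outside the subcells and, for each filled subcell, the compact set of its extreme points off the lid. These pieces accumulate only at $v$, so $\operatorname{ext}G$ is compact. Every extreme point of $L$ lies on a marked facet, since one of $k-1,k$ is even.

At extreme points other than $v$, the rest of (F3) and (F4) is inherited from a filled subcell or from a simple polytope $P_k$. At $v$ the active inequalities are still $g_1,\dots,g_d,q$. One basic direction there is a positive multiple of $u-v$, along which each $c\in C$ increases. The others point into the exit facet and are feasible. Hence $\tau$ is a filling.

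Let $\Gamma$ be an arc as in the definition of depth. Passing to a subarc, assume that only its final point lies on the exit facet. Outside that facet, the frame is covered by the entry facet, the $\Phi_k$, and the subcells. These compact sets miss the exit facet and accumulate only at $v$. So $\Gamma$ ends at $v$.

For large odd $k$, both the initial point of $\Gamma$ and the entry facet of $R$ lie in $\{t>\theta_k\}$. Let $z$ be the last point of $\Gamma$ with $t(z)=\theta_k$. Among the covering sets, only $\Phi_k$ and $R_{k,1},\dots,R_{k,d}$ meet this level. If $z$ were in no subcell, it would lie on no marked facet. It would then lie on an edge of $\Phi_k$, hence on some $E_{k,i}$, which is a contradiction. So $z\in R_{k,i}$ for some $i$.

From $z$ onward, $\Gamma$ stays in $\{t\le\theta_k\}$ and avoids the entry facet of $R_{k,i}$. By Lemma 4.2(iii),
$$w_{k+1,i}\in(\Gamma\cap\operatorname{ext}G)^{(\beta_k)}.$$
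These points converge to $v$. Since $(\beta_k)$ is nondecreasing, $v$ lies in the derived set of order $\beta_k+1$ for every $k$. ∎

We now control the cluster points. Fix $m\in\{1,2\}$. The value $m=1$ will produce closed systems, and $m=2$ minimal ones.

In a *weighted cell*, each side carries a countable ordinal, its *weight*. For each set of $m$ sides, a normalized positive combination of them is also given, called an *aim*. The weight $\operatorname{wt}(f)$ of an aim is the least weight of its $m$ sides. Listing the weights of the sides as $r_1\ge\dots\ge r_d$, put
$$\operatorname{cap}R=\begin{cases}r_m+r_{m+1}+\dots+r_d&\text{if $r_m$ is finite},\\ r_m&\text{otherwise.}\end{cases}$$

**CLAIM 4.5.** *Let $R$ be a weighted cell, $\alpha\le\operatorname{cap}R$, and $\varepsilon>0$. Then $R$ has a filling $\tau$ of depth at least $\alpha$ which is a union of sets $\tau_f$, one for each aim $f$, such that:*

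(i) *$\tau_f$ lies within $\varepsilon$ of $f$, and $(\operatorname{cl}\tau_f)^{(\operatorname{wt}(f))}\subset\{f\}$;*

(ii) *every cluster point of $\tau$ is a positive combination of $m$ distinct unmarked inequalities, taken from $\tau$ and the sides of $R$.*

*Proof.* We use induction on $\alpha$. For $\alpha=0$ take the empty filling.

Let $\alpha\ge1$, and choose a nondecreasing sequence $\beta_k<\alpha$ with $\sup(\beta_k+1)=\alpha$. Let $f^*$ be the aim of $m$ heaviest sides. Its weight is $b=r_m\ge1$. Apply Construction 4.3 to $f^*$, with $\varepsilon_k=2^{-k-2}\varepsilon$.

Give $h_k$ the weight $b-1$ if $b$ is finite, and the weight $\beta_k$ otherwise. In $R_{k,i}$, keep the old weights and the aims that do not involve $g_i$. Choose the new aims, which involve $h_k$, within $\varepsilon_k$ of $h_k$. Every new aim has weight less than $b$.

We check that $\operatorname{cap}R_{k,i}\ge\beta_k$. Suppose first that $b$ is finite. Then the $m$th largest weight of $R_{k,i}$ is finite, and its weights dominate, term by term, the list
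$$r_2,\ \dots,\ r_d,\ r_m-1.$$
The $d-m+1$ smallest terms of this list add up to $\operatorname{cap}R-1\ge\beta_k$. If $b$ is infinite, then $R_{k,i}$ has at least $m-1$ old sides of weight at least $b$, together with a new side of weight $\beta_k$. Again the inequality follows.

Fill each subcell by induction, with depth at least $\beta_k$ and tolerance $\varepsilon_k$. Claim 4.4 gives a filling $\tau$ of depth at least $\alpha$. For an aim $f$ of $R$, let $\tau_f$ collect the pieces attached to $f$ in the subcells that inherit it. To $\tau_{f^*}$ add the singletons $\{h_k\}$ and all pieces attached to new aims.

For each $k$ there are finitely many pieces, and those placed in $\tau_f$ lie within $3\varepsilon_k$ of $f$. So their closures form a locally finite family away from $f$. The closure of an inherited piece has its derived set of order $\operatorname{wt}(f)$ inside $\{f\}$. The closure of a piece added to $\tau_{f^*}$ has an empty derived set of order $b$, because $b\ge1$ and new aims have weight less than $b$. Now (R1) gives (i).

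A cluster point of $\tau$ is an aim of $R$ or a cluster point of the filling of a single subcell. This gives (ii). ∎

**THEOREM 4.6.** *Let $n\ge3$, $N\ge1$, $m\in\{1,2\}$, and let $r\ge1$ be a countable ordinal. Put $\alpha=(n-m)r$ if $r$ is finite, and $\alpha=r$ otherwise. There is a regular program in $\mathbb R^n$, with system $\sigma$ and optimal point $x_1$, and there is an extreme point $x_0\neq x_1$, such that:*

(i) *$(\operatorname{cl}\sigma)^{(r+1)}=\emptyset$, and every member of $\sigma$ defines a facet;*

(ii) *$\sigma$ is closed if $m=1$, and minimal if $m=2$;*

(iii) *$V(\Gamma)^{(\alpha)}$ has at least $N$ points for every edge path $\Gamma$ from $x_0$ to $x_1$.*

*In particular, every run from $x_0$ has length at least $\omega^\alpha\cdot N$.*

*Proof.* Let $Q$ be the polygon with vertices
$$\bigl(j,\ \pm[1+j(2N-1-j)]\bigr),\qquad j=0,\dots,2N-1,$$
and put $P=Q\times[0,1]^{n-2}$. Write $\xi$ for the first coordinate. Let $C$ be a closed ball around the first unit vector. Take it so small that $c\cdot u>c\cdot v$ for all $c\in C$ and all vertices with $\xi(u)>\xi(v)$.

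Consider the hyperplanes $H_j=\{\xi=2j+\frac12\}$, $0\le j<N$, and mark the facets of $P$ that miss all of them. The edges of $P$ crossing these hyperplanes are pairwise disjoint and cover the vertices. Surround them by disjoint cells, each meeting only one $H_j$. The entries and exits of these cells are marked, and their sides are not.

Give all sides the weight $r$, choose any aims, and fill the cells to depth at least $\alpha$ by Claim 4.5. Let $\sigma$ consist of the facet inequalities of $P$ and these finitely many fillings.

Claim 4.5(i) and Lemma 4.2(ii) give (i). Claim 4.5(ii) and Lemma 2.1(i) show that $\sigma$ is FM. If $m=1$, every cluster point is an unmarked member, so $\sigma$ is closed. If $m=2$, a cluster point vanishes on $F$ only on the intersection of two distinct facets, so it is not a member. Then $\sigma$ is minimal by Lemma 2.1(iii).

By Lemma 4.2(i), the system $\sigma$ inherits (F2)–(F4). It has countably many extreme points and basic directions. We can therefore choose $c\in C$ injective on the former and orthogonal to none of the latter. The program is then regular. A vertex of $P$ minimizing $c$ has $\xi=0$ and is the head of a cell. It thus belongs to $F$, and it is $x_1$. Let $x_0$ be any extreme point of $F$ with $\xi=2N-1$.

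Let $\Gamma$ be an arc in the frame from $x_0$ to $x_1$. Its last point on $H_j$ lies in one of the cells crossing $H_j$, since the rest of the frame misses $H_j$. From there on, $\Gamma$ avoids the entry facet of that cell. It ends at $x_1$, which is either outside that cell or its head. By Lemma 4.2(iii), the head lies in $(\Gamma\cap\operatorname{ext}F)^{(\alpha)}$. Different values of $j$ give different heads, which proves (iii). The last assertion follows from (R3). ∎

Taking $m=1$, letting $N$ grow, and using Corollary 3.4, we obtain the exact bound.

**COROLLARY 4.7.** *Let $n\ge3$ and $1\le r<\omega$. Consider all regular programs over $p_r$-systems in $\mathbb R^n$, and all initial extreme points. The least ordinal exceeding the length of the shortest run in every case is $\omega^{(n-1)r+1}$.*

## 5. MINIMAL SYSTEMS WITH THE WEYL PROPERTY

For $m=1$ the systems of Theorem 4.6 are not minimal, since a member which is a cluster point is redundant. Deleting those members destroys the Weyl property. We restore it by raising a shallow roof over each marked facet.

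**THEOREM 5.1.** *Let $n\ge3$ and $1\le r<\omega$. There is a minimal $p_r$-system $\sigma^*$ in $\mathbb R^n$ with the Weyl property, whose solution set is compact and has nonempty interior, and which has two extreme points such that $V(\Gamma)^{((n-1)r)}\ne\emptyset$ for every edge path $\Gamma$ joining them.*

*Proof.* Take $\sigma,F,x_0,x_1$ from the proof of Theorem 4.6 with $m=1$. Enumerate the marked members as $h_1,h_2,\dots$, with facets $\Phi_1,\Phi_2,\dots$. These members are isolated in $\sigma$. Their facets are polytopes and cover $\operatorname{ext}F$.

We construct recursively polytopes
$$D_j=\operatorname{conv}(\Phi_j\cup T_j),$$
where the *top* $T_j$ lies in $\{h_j<0\}$ and all other members of $\sigma$ are positive on it. The facet inequalities of $D_j$ other than $-h_j$ form the $j$th *roof*. Its members will be positive on $F\setminus\Phi_j$ and on all the other tops.

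At step $j$, take $z_j\in\operatorname{ri}\Phi_j$. As in Lemma 2.1(iii), there is an open ball $B_j$ around $z_j$, of radius at most $1$, on which the members of $\sigma\setminus\{h_j\}$ and of the earlier roofs are positive. Choose $z_j^-\in B_j$ with $h_j(z_j^-)<0$.

For each vertex $x$ of $\Phi_j$, choose $y_x\perp\nabla h_j$ which is minimized over $\Phi_j$ only at $x$. Since $n-1\ge2$, there is a nondegenerate segment orthogonal to both $y_x$ and $\nabla h_j$. Let $\Psi\subset B_j\cap\operatorname{ri}\Phi_j$ be a small homothetic copy of the Minkowski sum of these segments. Put $T_j=\Psi-\delta\nabla h_j$, with $\delta>0$.

For $\delta=1$, write a member of the roof as $\ell+\kappa h_j$, where $\ell$ is constant along $\nabla h_j$. It is nonnegative on $\Phi_j$ and vanishes somewhere on the top. Since $\Psi\subset\operatorname{ri}\Phi_j$, it follows that $\kappa>0$. For general $\delta$, the corresponding member is the normalization of $\delta\ell+\kappa h_j$, which tends to $h_j$ as $\delta\to0$. Hence, for small $\delta$, we have $T_j\subset B_j$, and the members of the roof are:

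- within $1/j$ of $h_j$ and outside $\sigma^{(1)}$;
- positive on the earlier tops;
- negative at $z_j^-$.

For $x\in F\setminus\Phi_j$, the segment $[x,z_j^-]$ crosses $\Phi_j$, where the roof is nonnegative. So the members of the roof are positive at $x$. This completes the step.

Let $\sigma^*$ consist of the unmarked isolated members of $\sigma$ and all the roofs. We claim that
$$F^*:=F(\sigma^*)=F\cup\bigcup_jD_j.\tag{2}$$
All members of $\sigma^*$ are valid on $F$ and on the tops, hence on the right-hand side. Conversely, let $x\in F^*$. If $h_j(x)\le0$ for some $j$, then $x\in D_j$. Otherwise $x$ satisfies all isolated members of $\sigma$. These are dense in the countable compact set $\sigma$, so $x\in F$.

By (2), $F^*$ is compact and every member of $\sigma^*$ defines a facet. The cluster points of $\sigma^*$ lie in $\sigma^{(1)}$, which is disjoint from $\sigma^*$. So $\sigma^*$ is minimal by Lemma 2.1(iii), and
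$$(\operatorname{cl}\sigma^*)^{(r+1)}\subset\sigma^{(r+1)}=\emptyset.$$

We next verify the Weyl property. An extreme point of $F^*$ outside $F$ is a vertex of some $D_j$ off $\Phi_j$, so it is basic. Any other is extreme in $F$, so it suffices to show that each vertex $x$ of each $\Phi_j$ is basic for $\sigma^*$.

The vector $y_x$ is minimized over $T_j$ on a face of positive dimension. Adding a suitable multiple of $\nabla h_j$ to it, we expose a face of $D_j$ of dimension at least two that meets $\Phi_j$ exactly in $x$. Thus at least two edges of $D_j$ at $x$ leave $\Phi_j$.

Suppose the roof gradients active at $x$ annihilate a vector $e\ne0$. Since $x$ is a vertex of $D_j$, we have $\nabla h_j\cdot e\neq0$, and we may assume this number is negative. The tangent cone of $D_j$ at $x$ is then the sum of the tangent cone of $\Phi_j$ and the ray through $e$. So only one edge at $x$ leaves $\Phi_j$, a contradiction. Therefore $\sigma^*$ has the Weyl property, and $\operatorname{ext}F\subset\operatorname{ext}F^*$.

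Finally, let $\pi:\operatorname{bd}F^*\to\operatorname{bd}F$ be the radial homeomorphism from an interior point of $F$. A point of the skeleton of $F^*$ that lies in $F$ is fixed by $\pi$ and belongs to the skeleton of $F$. A boundary point in $D_j\setminus F$ satisfies every member of $\sigma$ except $h_j$, so $\pi$ sends it into $\Phi_j$.

Hence $\pi$ maps any edge path $\Gamma$ of $F^*$ from $x_0$ to $x_1$ onto an arc in the frame of $F$ with the same endpoints. Since $\pi$ is injective and fixes $\operatorname{ext}F$,
$$\pi(\Gamma)\cap\operatorname{ext}F\subset\Gamma\cap\operatorname{ext}F^*.$$
The proof of Theorem 4.6 applies to all arcs in the frame. So the left-hand side has a nonempty derived set of order $(n-1)r$, and (R1) completes the proof. ∎

A bounded p-system has finitely many extreme points [7, Theorem 3.5]. The next example shows that, for $r\ge1$, no bound on the rank of the whole set of extreme points can replace Theorem 3.2.

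**EXAMPLE 5.2.** For $n\ge3$ and any countable $\alpha\ge1$, there is a regular program whose system has exactly one cluster point and for which $(\operatorname{ext}F)^{(\alpha)}\ne\emptyset$.

We show by induction on $\alpha$ that a cell with a chosen side $g_1$ has a filling which lies arbitrarily close to $g_1$, has no other cluster point, and satisfies $v\in(\operatorname{ext}G)^{(\alpha)}$. For $\alpha=0$ the empty filling serves. Otherwise take $\beta_k$ as in Claim 4.5 and apply Construction 4.3 with $f=g_1$. The subcells $R_{k,i}$ with $i\ne1$ still have $g_1$ as a side. Fill them by induction for the ordinal $\beta_k$, within $\varepsilon_k$ of $g_1$, and leave $R_{k,1}$ empty. By Claim 4.4 the result is a filling, and the heads of the filled subcells converge to $v$. Now insert it in one cell of the polytope $P$, and choose $c$ as in Theorem 4.6.

**REMARK 5.3.** For systems that are both minimal and FM, Theorem 4.6 gives rank $r$ in $\mathbb R^3$. This is best possible for full-dimensional solution sets.

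Indeed, an FM system contains every facet inequality, and a minimal system contains none of its cluster points. So in $\mathbb R^3$ a cluster point is active on a face of dimension at most one, and hence at no more than two extreme points.

For $x\in\operatorname{ext}F$, let $\rho(x)\le r$ be the largest $\beta$ such that some member of $(\operatorname{cl}\sigma)^{(\beta)}$ is active at $x$. It exists by compactness. If $\rho(x)=0$, then $F$ is polyhedral near $x$, and $x$ is isolated in $\operatorname{ext}F$. Suppose $\rho(x)=\beta\ge1$, and that distinct extreme points $x_k\to x$ had active members $g_k\in(\operatorname{cl}\sigma)^{(\beta)}$. A subsequential limit of the $g_k$ is active at $x$, so it is isolated in $(\operatorname{cl}\sigma)^{(\beta)}$. It would then be active at infinitely many $x_k$, which is impossible. Thus every extreme point is a strict local maximum of $\rho$, and $\operatorname{ext}F$ has rank at most $r$.

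Two worst-case path ranks are left undetermined. For minimal FM systems with the Weyl property, $n\ge4$, and finite $r$, the value lies between $(n-2)r$ and $(n-1)r$. For general $p_r$-systems with $n\ge3$ and infinite $r$, it lies between $r$ and $(n-1)\otimes r$.
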